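\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\REF}{\mathrm{REF}}

\begin{document}
\title{Optimal exponents for online preemptive scheduling of jobs with linear and exponential penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online preemptive scheduling on one unit-speed machine, with integer release and processing times, when each job's penalty is either linear in its flow time or exponential in it with a common base $x\ge2$. Let $R\ge1$ be the ratio of the largest linear weight $M$ to the smallest starting penalty of an exponential job. For $n$ jobs, Tang, Sheriff and Wang gave the competitive ratio $n\log(nR)$. We give a deterministic algorithm with ratio $O(\min\{R^{\gamma},n\log(2R)\}+\log n)$, where $\gamma=(\sqrt5-1)/2\approx0.618$. We then modify it to replace $R^\gamma$ by $\sqrt R$ when $M$ is known in advance. Finally, we show for every fixed $x$ that neither exponent can be lowered, even with randomization and an additive term $n^{o(1)}$.
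\end{abstract}

\section{Introduction}
A scheduler often serves jobs that react to delay in different ways. A background computation loses value at a steady rate, while a response to a user can wait briefly and then becomes urgent. Tang, Sheriff and Wang \cite{TSW} modeled this by placing jobs with linear penalties and jobs with exponential penalties on a single machine.

Job $j$ has an integer release time $r_j\ge0$ and an integer processing time $p_j\ge1$, in keeping with the unit timesteps of \cite{TSW}. Its data are revealed at time $r_j$, and it may be preempted freely. If it finishes at time $C_j$, its penalty is
\[
w_j(C_j-r_j)\quad\text{if it is linear},\qquad s_jx^{C_j-r_j}\quad\text{if it is exponential},
\]
where $w_j,s_j>0$ and all exponential jobs share the base $x\ge2$. An algorithm is $c$-competitive if its total penalty is at most $c$ times the offline optimum. For a randomized algorithm we take the expected penalty on a fixed instance. There are $n$ jobs, and we write
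\[
M=\max_j w_j,\quad s_{\min}=\min_j s_j,\quad R=\max\Big\{1,\frac{M}{s_{\min}}\Big\},\quad W=\frac{M}{\min_j w_j}.
\]
If a type of job is absent, the undefined ratios are set to $1$. Logarithms without a subscript have base $2$. Throughout, $\gamma=(\sqrt5-1)/2$, so that $\gamma+\gamma^2=1$.

The main result of \cite{TSW} is the ratio $n\log(Mn/s_{\min})$, and we know of no later improvement. We reduce the dependence on $n$ to an additive logarithm.

\begin{theorem}\label{thm:main}
There is a deterministic online algorithm, given no parameter other than $x$, whose competitive ratio is at most
\[
10\min\{R^\gamma,\ n(1+\log_xR)\}+2\log\min\{n,W\}+4 .
\]
\end{theorem}

\begin{theorem}\label{thm:known}
If $M$ is known in advance, then Theorem~\ref{thm:main} holds with $\sqrt R$ in place of $R^\gamma$.
\end{theorem}

For $n\ge2$ these bounds are always $O(n\log(nR))$. For bounded $R$ they are $O(\log n)$ rather than $O(n\log n)$, and for bounded $R$ and $W$ they are constant. The next two theorems show that both exponents are optimal. Their constants may depend on $x$ and $\varepsilon$.

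\begin{theorem}\label{thm:golden}
Fix $x$ and an online algorithm that is given no other parameter, except possibly $s_{\min}$. Let $f(R)$ be its competitive ratio on instances with all $s_j=1$, all $w_j\ge1$, $M=R$ and $n\le3R$. There is a constant $c_x>0$ such that, for arbitrarily large $R$, we have $f(R)\ge c_xR^\gamma$ if the algorithm is deterministic, and $f(R)\ge c_xR^\gamma/(\log\log R)^2$ if it is randomized.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $x$ and $0<\varepsilon<1/2$, and let $R$ be sufficiently large. Even if $n$, $M$ and $s_{\min}$ are known and $W=1$, every randomized online algorithm has competitive ratio
\begin{enumerate}
\item[(a)] $\Omega(\sqrt R)$ when $n\ge\sqrt R\log R$;
\item[(b)] $\Omega(n\log R)$ when $4\log\log R\le n\le R^{1/2-\varepsilon}$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:alg} proves Theorem~\ref{thm:main}. Section~\ref{sec:mod} proves Theorem~\ref{thm:known} and shows how other weighted flow time algorithms can be used when $s_{\min}$ is known. Section~\ref{sec:lower} proves the lower bounds.

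\section{Related Works}
\subsection{Scheduling with Linear and Exponential Penalties}
Tang, Sheriff and Wang \cite{TSW} first show that running the job of greatest current penalty has ratio $\Omega(R)$. Their example uses one very long exponential job to magnify a short delay, and our lower bounds use the same device. They next give an algorithm that knows $M$ and $s_{\min}$, with stated ratio $4\sqrt R+n\log(nR)$. Their final algorithm, with ratio $n\log(nR)$, always prefers exponential jobs and runs linear jobs heaviest first. For exponential jobs alone they state the ratio $(2x-1)/(x-1)$, obtained by comparing the most urgent jobs of two schedules and summing a geometric series. Lemma~\ref{lem:ee} below applies that idea to a different order and gives $x/(x-1)$. We do not rely on any of their bounds.

\subsection{Weighted Flow Time}
With linear jobs alone, the objective is weighted flow time. Bansal and Dhamdhere \cite{BD} obtain the ratio $O(\log W)$ by grouping jobs into weight classes and serving the class of largest total weight. Azar and Touitou \cite{AT} obtain $O(\log P)$, where $P$ is the ratio of the largest to the smallest processing time, and an analogous bound for densities. A constant ratio is impossible, as shown by Bansal and Chan \cite{BC} for deterministic algorithms and by Lindermayr \cite{Lin} for randomized ones. Hence some term that grows with $n$ or $W$ must appear in Theorems~\ref{thm:main} and~\ref{thm:known}.

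We use the rule of \cite{BD} as a subroutine. Lemma~\ref{lem:ll} adapts their covering argument, in the form presented in \cite{AT}, to a comparison schedule that gains time by postponing exponential work. We claim nothing new for linear jobs alone. Keeping the machine busy with a stream of short jobs, as we do in Section~\ref{sec:lower}, is also standard in this literature \cite{BC,Lin}.

\subsection{General Cost Functions and Admission Control}
Im, Moseley and Pruhs \cite{IMP} and Etesami \cite{Ete} treat broad families of cost functions, but they give the online algorithm a faster machine than the optimum. Our algorithms have no extra speed.

To decide which linear jobs may overtake exponential ones, we limit the work admitted at or below each weight. Nested limits of this kind are familiar from online booking \cite{BQ}, and limits that grow logarithmically with value appear in the online knapsack problem \cite{ZCL}. In our setting the total capacity is not fixed. Either schedule can buy more of it at an exponential price, and this is what produces the exponents $\gamma$ and $1/2$.

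\section{Description \& Analysis}\label{sec:alg}
Slot $t$ is the interval $[t,t+1)$, and job $j$ is \emph{active} in slot $t$ if $r_j\le t<C_j$. For a set $S$ of linear jobs, $w(S)$ is its total weight. We fix an optimal schedule $\OPT$ that switches jobs only at integer times. One exists because the earliest-deadline-first rule, with the completion times of any given schedule as deadlines, finishes no job later than that schedule does. We also write $\OPT$ for its penalty.

\subsection{Na\"{\i}ve Algorithms}
Each of the two rules in the final algorithm of \cite{TSW} can lose a factor $\Omega(n)$, so both have to be replaced.

Suppose first that linear jobs run heaviest first. At time $0$, release a job of weight $2$ and length $Z$, together with $n-1$ unit jobs of weight $1$. The rule pays at least $(n+1)Z$, while the optimum is at most $2Z+O(n^2)$. For large $Z$ the ratio is $\Omega(n)$.

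Suppose next that exponential jobs always have priority. Release a linear unit job of weight $R$ at time $0$, and an exponential unit job with $s_j=1$ at each of the times $0,\dots,n-2$. The rule pays at least $nR$, while running the linear job first costs at most $R+nx^2$. The ratio is at least $\frac12\min\{n,R/x^2\}$.

Some linear jobs must therefore overtake exponential ones. But $D$ units of overtaking can multiply the exponential penalties by $x^D$, and the delay persists as long as exponential work keeps the machine full. We have to ration this delay, saving some for heavier jobs that may come later.

\subsection{A Better Competitive Algorithm}
Round every linear weight down to a power of $2$. This costs a factor of $2$ in the ratio, which we restore at the end. Until then $w_j$ and $\OPT$ refer to the rounded instance, while $M$, $R$ and $W$ keep their original values. A \emph{class} consists of the linear jobs of one weight.

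\paragraph{The reference schedule.}
The algorithm simulates a schedule $\REF$. If an exponential job is active in $\REF$ in slot $t$, then $\REF$ runs one with the largest current penalty $s_jx^{t-r_j}$. Otherwise it selects a class of largest total active weight and runs the job of that class with the least remaining time. Let $Q_t$ be the set of linear jobs active in $\REF$ in slot $t$, and let $q_j(t)$ be the remaining time of $j$ in $\REF$ at the start of that slot. Nothing done on the real machine affects this simulation.

\paragraph{Capacities.}
Among the jobs released by time $t$, let $m_t$ be the number of exponential jobs, $\sigma_t$ the smallest starting penalty, and $M_t$ the largest linear weight ($0$ if there is none). While $m_t=0$, set $\kappa_t\equiv0$. Afterwards, set
\[
R_t=\max\{1,M_t/\sigma_t\},\qquad H_t=m_t(1+\log_xR_t),\qquad
\kappa_t(w)=\min\Big\{\gamma\log_x^+\frac{w}{\sigma_t},\ \log_xH_t\Big\},
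\]
where $\log_x^+y=\log_x\max\{1,y\}$. The capacity $\kappa_t(w)$ is nondecreasing in both $w$ and $t$. A set $A\subseteq Q_t$ \emph{fits} in slot $t$ if
\begin{equation}\label{eq:fit}
\sum_{j\in A:\ w_j\le w}q_j(t)\le\kappa_t(w)\qquad\text{for every }w\ge0 .
\end{equation}
It is enough to test the weights that occur in $A$.

\paragraph{The real schedule.}
The algorithm keeps a set $A_t$ of \emph{promoted} jobs, starting from $A_{-1}=\emptyset$, and a first-in first-out queue of tokens. A token stands for one unit of processing of one job. In slot $t$ the algorithm does the following.
\begin{enumerate}
\item Start with $A_{t-1}\cap Q_t$. This set fits, since remaining times only fall and capacities only rise. Extend it greedily, in any order, to an inclusion-maximal fitting set $A_t\subseteq Q_t$. For each newly promoted job $j$, append $q_j(t)$ tokens of $j$ to the queue.
\item If $\REF$ runs a job outside $A_t$ in this slot, append one token of that job.
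\item If the queue is nonempty, remove its first token and process the corresponding job.
\end{enumerate}
Each job $j$ receives exactly $p_j$ tokens, none before its release, so this is a valid online schedule. We denote its penalty by $\ALG$. Put
\[
\Phi=\min\{R^\gamma,\ n(1+\log_xR)\},\qquad\lambda=2+\log\min\{n,W\}.
\]
Whenever $m_t\ge1$, we have
\begin{equation}\label{eq:cap}
x^{\kappa_t(M_t)}=\min\{R_t^\gamma,H_t\}\le\Phi .
\end{equation}

\paragraph{Spreading the optimum over slots.}
Write $\OPT=L^*+E^*$ for the linear and exponential parts of the optimal penalty. Let $h_t$ be the total weight of the linear jobs active in $\OPT$ in slot $t$. If $\OPT$ has active exponential jobs in slot $t$, let $j(t)$ be the one it finishes last, at time $C^*_{j(t)}$, and define
\[
u_t=C^*_{j(t)}-t,\qquad e_t=s_{j(t)}x^{u_t}\ \ge\ \sigma_tx^{u_t}.
\]
Otherwise set $u_t=e_t=0$. The released exponential work remaining in $\OPT$ at the start of slot $t$ is at most $u_t$. The slots with $j(t)=j$ have distinct values $u_t\in\{1,\dots,C_j^*-r_j\}$, so their values $e_t$ sum to at most twice the penalty of $j$. Also, every flow time is at least $1$. Hence
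\begin{equation}\label{eq:opt}
\sum_th_t=L^*,\qquad\sum_te_t\le2E^*,\qquad\sum_jw_j\le L^* .
\end{equation}

As in \cite{TSW}, we divide the analysis into four cases, according to which type of job delays which.

\subsubsection*{Case 1: Exponential-Exponential}
\begin{lemma}\label{lem:ee}
The exponential jobs pay at most $\frac{x}{x-1}E^*\le2E^*$ in $\REF$.
\end{lemma}
\begin{proof}
Put $a_j=s_jx^{-r_j}$, so that $\REF$ orders exponential jobs by decreasing $a_j$. For any threshold $a$, it works on the set $\{i:a_i\ge a\}$ whenever possible. Its remaining work on this set is thus never larger than that of $\OPT$. So if $\REF$ finishes $j$ in slot $t$, paying $a_jx^{t+1}$, then some job $i$ with $a_i\ge a_j$ is active in $\OPT$ in that slot. Charge the payment to $i$. At most one job finishes in each slot, so $i$ is charged at most
$\sum_{t<C_i^*}a_ix^{t+1}\le\frac{x}{x-1}a_ix^{C_i^*}$.
\end{proof}

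\subsubsection*{Case 2: Linear-Linear}
We show that the linear jobs waiting in $\REF$ are cheap, apart from $u_t$ units of work. It is important to lose no constant factor on $u_t$, because it will appear in an exponent.

\begin{lemma}\label{lem:ll}
For every slot $t$ there is a partition $Q_t=G_t\cup B_t$ such that
\begin{enumerate}
\item[(i)] each class has total weight at most $h_t$ within $G_t$;
\item[(ii)] $\sum_{j\in B_t}q_j(t)\le u_t$.
\end{enumerate}
Moreover, $w(G_t)\le\lambda h_t$.
\end{lemma}
\begin{proof}
Fix $t$, and let $S$ be the set of linear jobs active in $\OPT$ in slot $t$. We follow both schedules from time $0$, treating releases one at a time. Let $b$ be the total weight of the jobs of $S$ released so far. In the class of weight $w$, call the $\lfloor b/w\rfloor$ active jobs of $\REF$ with the largest remaining times \emph{covered}. If there are fewer active jobs, all are covered. Let $U$ be the remaining work in $\REF$ of the uncovered linear jobs and the released exponential jobs. Let $U^*$ be the remaining work in $\OPT$ of all released jobs outside $S$. Both start at $0$, and we claim that $U\le U^*$ throughout.

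When a job $j\notin S$ is released, $U^*$ rises by $p_j$ and $U$ rises by at most $p_j$. When a job of $S$ is released, its class may cover one more job and no class may cover fewer. So $U$ does not rise, and $U^*$ is unchanged.

During a slot, $U^*$ falls by at most $1$ and stays nonnegative. If $U=0$, it stays $0$. It remains to show that a positive $U$ falls by $1$. This is clear if $\REF$ runs an exponential job. Otherwise no exponential job is active, so some class has an uncovered job. A class has an uncovered job exactly when its active weight exceeds $b$. The selected class has the largest active weight, so it too has an uncovered job. Running its shortest job therefore lowers $U$ by $1$. This proves the claim.

After the releases at time $t$ we have $b=h_t$, and $U^*$ consists only of exponential work, so $U\le u_t$. Take $G_t$ to be the covered jobs and $B_t$ the uncovered ones. This gives (i) and (ii).

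There are at most $2+\log W$ classes, so $w(G_t)\le(2+\log W)h_t$. Also, every job in $G_t$ has weight at most $h_t$. Those of weight at most $h_t/n$ contribute at most $h_t$ in total, and the others lie in at most $1+\log n$ classes. Thus $w(G_t)\le(2+\log n)h_t$.
\end{proof}

\subsubsection*{Case 3: Exponential-Linear}
The jobs in $B_t$ account for the priority that $\REF$ gives to exponential work. We bound the weight of those that we fail to promote. Let $N_t=B_t\setminus A_t$.

\begin{lemma}\label{lem:el}
$\sum_tw(N_t)\le\frac72\Phi L^*+3\Phi E^*$.
\end{lemma}
\begin{proof}
Consider a slot with $k=|N_t|\ge1$. Remaining times are positive integers, so $u_t\ge k$, and in particular $m_t\ge1$. Put $z=\max\{h_t,e_t\}$. We will use the inequality $i\,x^{-(i-1)/2}\le\frac32$, which holds for all integers $i\ge1$.

\medskip\noindent\textbf{Subcase 1: $R_t^\gamma\le H_t$.}
Let $j\in N_t$. By maximality, $A_t\cup\{j\}$ violates \eqref{eq:fit}, necessarily at some $w\ge w_j$. Therefore
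\[
\kappa_t(w_j)<q_j(t)+\sum_{i\in A_t\cap B_t}q_i(t)+\sum_{i\in A_t\cap G_t}q_i(t).
\]
The first two terms on the right omit $k-1$ jobs of $B_t$, so together they are at most $u_t-(k-1)$. Every job of $G_t$ has weight at most $h_t$, and $A_t$ fits, so the last term is at most $\kappa_t(h_t)$. This gives
\begin{equation}\label{eq:block}
\kappa_t(w_j)<\kappa_t(h_t)+u_t-(k-1).
\end{equation}
In this subcase $\kappa_t(w_j)=\gamma\log_x^+(w_j/\sigma_t)$. Since $z\ge h_t$ and $z\ge\sigma_tx^{u_t}$, we obtain
\[
\gamma\log_x\frac{w_j}{\sigma_t}\le(1+\gamma)\log_x\frac z{\sigma_t}-(k-1).
\]
Multiplying by $\gamma$ and using $\gamma(1+\gamma)=1$ yields $(w_j/\sigma_t)^{\gamma^2}\le(z/\sigma_t)\,x^{-\gamma(k-1)}$. Hence
\[
w_j=\sigma_t\Big(\frac{w_j}{\sigma_t}\Big)^{\gamma}\Big(\frac{w_j}{\sigma_t}\Big)^{\gamma^2}\le R_t^\gamma\,z\,x^{-(k-1)/2}.
\]
By \eqref{eq:cap}, $R_t^\gamma\le\Phi$. Summing over the $k$ jobs of $N_t$ gives $w(N_t)\le\frac32\Phi z$.

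\medskip\noindent\textbf{Subcase 2: $H_t<R_t^\gamma$ and $u_t>2\log_xR_t$.}
Here $R_t\le x^{u_t/2}$, so
\[
w(N_t)\le M_tu_t\le\sigma_tR_tu_t\le\sigma_tx^{u_t}\cdot u_tx^{-u_t/2}\le\tfrac32e_t\le\tfrac32\Phi z .
\]

\medskip\noindent\textbf{Subcase 3: $H_t<R_t^\gamma$ and $u_t\le2\log_xR_t$.}
We count these slots. Let $T$ be the last of them. Each such slot $t$ is determined by the pair $(j(t),u_t)$, where $j(t)$ is one of $m_T$ jobs and $1\le u_t\le2\log_xR_T$. So there are at most $2H_T$ of them, and $H_T\le\Phi$ by \eqref{eq:cap}. In each, $w(N_t)\le\sum_jw_j\le L^*$.

\medskip
Altogether, $\sum_tw(N_t)\le\frac32\Phi\sum_t(h_t+e_t)+2\Phi L^*$. The lemma follows from \eqref{eq:opt}.
\end{proof}

\subsubsection*{Case 4: Linear-Exponential}
It remains to bound the delay caused by promoted jobs. Let $D=\log_x\Phi$.

\begin{lemma}\label{lem:le}
A job promoted in slot $t$ finishes by time $t+D$. Every job that is never promoted, and in particular every exponential job, finishes at most $D$ later than in $\REF$.
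\end{lemma}
\begin{proof}
Let $a$ be the total remaining time in $\REF$ of the jobs promoted so far. By \eqref{eq:fit} and \eqref{eq:cap}, $a\le D$. We claim that the queue has at most $a$ tokens after Step 1 and at the end of every slot. A promotion adds the same amount to the queue length and to $a$. If $\REF$ runs a promoted job, then $a$ falls by $1$ and stays nonnegative, no token is added in Step 2, and the queue loses a token unless it is empty. In any other slot $a$ is unchanged, and Steps 2 and 3 together do not lengthen the queue. This proves the claim.

A token appended in Step 1 of slot $t$ thus has position at most $D$, and its processing ends by time $t+D$. A token appended in Step 2 has at most $D$ tokens ahead of it, and its processing ends by time $t+1+D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:ee} and~\ref{lem:le}, the exponential jobs pay at most $x^D\cdot2E^*=2\Phi E^*$. By Lemma~\ref{lem:le}, the flow time of a linear job $j$ is at most $D$ plus the number of slots with $j\in Q_t\setminus A_t$. Since $Q_t\setminus A_t\subseteq G_t\cup N_t$ and $D\le\Phi$, Lemmas~\ref{lem:ll} and~\ref{lem:el} give
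\begin{align*}
\ALG&\le2\Phi E^*+D\sum_jw_j+\sum_tw(G_t)+\sum_tw(N_t)\\
&\le5\Phi E^*+\big(\tfrac92\Phi+\lambda\big)L^*\ \le\ (5\Phi+\lambda)\OPT .
\end{align*}
Undoing the rounding gives the ratio $10\Phi+2\lambda$.
\end{proof}

\section{Two Minor Modifications to Our Algorithm}\label{sec:mod}
\subsection{When $M$ Is Known}
Knowing the largest weight lets us reserve all capacity for the jobs that need it most.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Set $M_t=M$ for all $t$. Once $m_t\ge1$, put $\theta_t=\sqrt{M\sigma_t}$ and use
\[
\kappa_t(w)=\min\{\log_x^+(w/\theta_t),\ \log_xH_t\}.
\]
This is again nondecreasing in $w$ and $t$. Replace the exponent $\gamma$ by $1/2$ in the definition of $\Phi$, in \eqref{eq:cap}, and in the conditions of the three subcases. Only the calculation after \eqref{eq:block} changes. That inequality now gives
\[
w_j\le\max\{h_t,\theta_t\}\,x^{u_t-(k-1)} .
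\]
If $h_t\le\theta_t$, then $w_j\le\sqrt{R_t}\,e_t\,x^{-(k-1)}$. Otherwise
$w_j^2\le Mh_tx^{u_t-(k-1)}\le R_th_te_t\,x^{-(k-1)}$.
Either way $w_j\le\sqrt{R_t}\,z\,x^{-(k-1)/2}$, and so $w(N_t)\le\frac32\Phi z$ as before.
\end{proof}

\subsection{When $s_{\min}$ Is Known}
The term $\lambda$ comes from the subroutine for linear jobs, which can be exchanged if $s_{\min}$ is known. An algorithm for linear jobs is \emph{locally $\alpha$-competitive} on an instance if, at every time, its active weight is at most $\alpha$ times that of any other schedule.

\begin{theorem}\label{thm:box}
Suppose $s_{\min}$ is known. Let $\mathcal A$ be a deterministic online algorithm that is locally $\alpha$-competitive on every instance obtained by taking some of the linear jobs and changing their release times. Then there is a deterministic online algorithm with ratio $O(\min\{R^\gamma,n(1+\log_xR)\}+\alpha)$. If $M$ is also known, $R^\gamma$ can be replaced by $\sqrt R$.
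\end{theorem}

For example, Azar and Touitou \cite[Lemma 4.12 and the proof of Theorem 4.3]{AT} show that, for weights that are powers of $2$, the active weight of their algorithm is always at most $6(\lceil\log P\rceil+1)$ times that of the comparison schedule. Their proof uses only that this schedule never idles unnecessarily, which loses no generality. So we may take $\alpha=O(\log(2P))$, with $P$ measured over the linear jobs.

\begin{proof}
Call a linear job \emph{light} if its rounded weight is at most $s_{\min}$, and \emph{heavy} otherwise. Only heavy jobs may be promoted. In $\REF$, all light jobs form a single class, and the slots given to this class are handed to $\mathcal A$. The clock of $\mathcal A$ advances only in these \emph{light slots}. Each light job is passed to $\mathcal A$ at its release, with its original weight. The token of a light slot stands for whatever $\mathcal A$ does in that unit of time.

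For a set $X$ of released light jobs, let $\beta(X)$ be the work that would now remain on the light jobs outside $X$, had they been given priority in all light slots so far. The \emph{score} of the light class is $\min\{w(X):\beta(X)=0\}$. The score of a heavy class is its active weight. When no exponential job is active, $\REF$ serves a class of largest score, and it idles if all scores are $0$. In that event $\mathcal A$ has no active job, by local competitiveness.

In the proof of Lemma~\ref{lem:ll}, let the light class contribute $\min\{\beta(X):w(X)\le b\}$ to $U$. This integer rises by at most $p_j$ when $j\notin S$ is released. It does not rise when $j\in S$ is released, since a light $j$ can be added to $X$. It is positive exactly when the score exceeds $b$, and it then falls by $1$ in a light slot. These are all the properties that the proof of $U\le U^*$ uses. So in each slot $t$ the heavy jobs split into $G_t$ and $B_t$ satisfying (i) and (ii), and there is a set $X$ with $w(X)\le h_t$ and $\beta(X)\le u_t$.

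On the clock of $\mathcal A$, some schedule of the light jobs released so far therefore has active weight at most $h_t+u_ts_{\min}\le h_t+e_t$. Allowing for the rounding, the light jobs active in $\REF$ weigh at most $2\alpha(h_t+e_t)$. By \eqref{eq:opt}, this sums to $O(\alpha)\OPT$. There are at most $\min\{n,1+\log R\}=O(\Phi)$ heavy classes, so $w(G_t)=O(\Phi)h_t$. Lemmas~\ref{lem:ee}, \ref{lem:el} and~\ref{lem:le} hold with the same proofs, for either choice of capacities. The final summation gives the ratio $O(\Phi+\alpha)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
A \emph{stream up to time $T$} consists of exponential jobs with starting penalty $1$ and a common length $\ell$, released at times $0,\ell,\dots,T-\ell$. Let $I$ consist of such a stream and some linear jobs released before $T$. Let $I^Z$ be $I$ with one more exponential job, of starting penalty $1$ and length $Z$, released at $T$. Let $Y$ be the time in $[0,T)$ that the algorithm does not spend on exponential jobs. Its distribution is the same on all the instances $I^Z$, even if $n$, $M$ and $s_{\min}$ are known.

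\begin{lemma}\label{lem:long}
If an algorithm is $c$-competitive on $I^Z$ for every $Z\ge1$, then $\mathbb E[x^Y]\le c$.
\end{lemma}
\begin{proof}
At time $T$ the algorithm has $Y+Z$ units of exponential work left, so some job pays at least $x^{Y+Z}$. Running every exponential job at its release and the linear jobs last costs $x^Z+O(Z)$, where the constant depends only on $I$ and $x$. Let $Z\to\infty$.
\end{proof}

\subsection{Known Parameters}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c$ be the ratio of the algorithm. All linear jobs below have weight $R$, and each $I^Z$ has exactly $n$ jobs.

(a) Let $I$ consist of a stream of $T=n-2$ unit jobs and one linear job of length $p=\lceil\frac12\log_xR\rceil$, released at time $0$. For large $R$ we have $T\ge p\sqrt R$. Running the linear job first and the others in release order shows that
\[
\OPT(I^1)\le Rp+(T+1)x^{p+1}\le3x^2T\sqrt R .
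\]
We may assume $c\le\sqrt R/2$. By Lemma~\ref{lem:long} and Markov's inequality, $Y<p$ with probability at least $1/2$. In that event the linear job is unfinished at time $T$. The expected penalty is thus at least $RT/2$, which gives $c\ge\sqrt R/(6x^2)$.

(b) Put
\[
d=\lceil\log_x(2n\log_xR)\rceil,\qquad k=\lceil(1+\varepsilon)d\rceil,\qquad\ell=\lfloor\varepsilon\log_xR\rfloor .
\]
Since $\log\log R\le n/4$, we have $k\le\frac32(\log n+n/4+2)+1\le n/2-1$ for large $R$. Let $I$ consist of $k$ linear unit jobs, released at times $0,\dots,k-1$, and a stream of $n-k-1\ge n/2$ jobs of length $\ell$. Running the linear jobs at their releases and then the others in release order gives
\[
\OPT(I^1)\le kR+nx^{k+\ell}\le2kR .
\]
The last step holds because $nx^{k+\ell}=O(n^{2+\varepsilon}R^\varepsilon\log^2R)=o(R)$ when $n\le R^{1/2-\varepsilon}$.

We may assume $c\le n\log_xR$. As in (a), $Y<d$ with probability at least $1/2$. In that event at least $k-d\ge\varepsilon k/2$ linear jobs are unfinished at time $T$, and each has flow time at least $T-k\ge n(\ell-1)/2$. Hence $c\ge\varepsilon n(\ell-1)/16=\Omega(n\log R)$.
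\end{proof}

\subsection{Unknown Largest Weight}
When $M$ is unknown, we can repeat the construction in (a) with increasing weights. The algorithm has to serve every linear job, since any of them might be the last. An offline schedule needs to serve only the latest one.

\begin{proof}[Proof of Theorem~\ref{thm:golden}]
Fix an integer $k\ge6$. Define $p_1=k$ and $p_{i+1}=\lfloor(p_i-1)/\gamma^2\rfloor$. Then $p_{i+1}\ge2p_i$, and
\begin{equation}\label{eq:rec}
\gamma^2p_{i+1}+1\le p_i\le\gamma^2p_{i+1}+2 .
\end{equation}
For $1\le i\le k$ put $w_i=x^{p_{i+1}}$ and $T_i=\lceil w_i\rceil$, and put $T_0=0$. Note that $T_{i-1}\le T_i/2$ and $p_1+\dots+p_i\le p_{i+1}\le T_i$. Linear job $i$ has weight $w_i$, length $p_i$ and release time $T_{i-1}$. Let $I_i$ consist of the linear jobs $1,\dots,i$ and a stream of unit jobs up to time $T_i$. Both $I_i$ and every $I_i^Z$ have at most $T_i+i+1\le3w_i$ jobs, so they count toward $f(w_i)$.

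On $I_i$, consider the following schedule. It runs the stream until $T_{i-1}$, then job $i$, then the rest of the stream in release order, and finally jobs $1,\dots,i-1$. It ends by time $2T_i$. Since $\sum_{j<i}w_j\le2x^{p_i}$, we get
\[
\OPT(I_i)\le w_ip_i+T_ix^{p_i+1}+4T_ix^{p_i}\le(x+5)T_ix^{p_i}\le x^2(x+5)\,T_i\,w_i^{\gamma^2},
\]
where the last step uses \eqref{eq:rec}.

Let $\pi_i$ be the probability that the algorithm has not finished job $i$ by time $T_i$. This probability is the same on $I_i$ and on every $I_k^Z$, because these instances agree before $T_i$. The expected penalty on $I_i$ is at least $\pi_iw_iT_i/2$, so
\begin{equation}\label{eq:late}
f(w_i)\ge\frac{\pi_i\,w_i^\gamma}{2x^2(x+5)} .
\end{equation}

Suppose first that $\pi_i>1/(2i(i+1))$ for some $i\le k$. For a deterministic algorithm this means $\pi_i=1$. For a randomized algorithm it gives $\pi_i\ge1/(2(\log\log w_i)^2)$, since $\log\log w_i\ge\log p_{i+1}\ge i+1$. In both cases \eqref{eq:late} is the required bound at $R=w_i$.

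Otherwise $\sum_i\pi_i\le1/2$. Then on $I_k^Z$, with probability at least $1/2$, all linear jobs are finished by time $T_k$, and so $Y\ge\Sigma:=p_1+\dots+p_k$. Summing the left inequality of \eqref{eq:rec} gives $\Sigma\ge\gamma^2(\Sigma-k+p_{k+1})+k$. Since $1-\gamma^2=\gamma$, this rearranges to $\Sigma\ge\gamma p_{k+1}+k$. Lemma~\ref{lem:long} now gives
\[
f(w_k)\ge\tfrac12x^{\Sigma}\ge w_k^\gamma .
\]

Every $w_i$ is at least $2^k$, and $k$ was arbitrary. So the bound holds for arbitrarily large $R$.
\end{proof}

\section{Conclusion \& Further Research}
For integer times and a common base $x\ge2$, we improved the competitive ratio $n\log(nR)$ to $O(\min\{R^\gamma,n\log(2R)\}+\log n)$, with no extra speed and no advance information. For fixed $x$, the best exponent of $R$ that is compatible with an additive term $n^{o(1)}$ is $\gamma$ when $M$ is unknown and $1/2$ when $M$ is known. With $M$ known, the optimal ratio is $\Theta(\sqrt R)$ throughout the range $\sqrt R\log R\le n\le2^{\sqrt R}$. With or without that knowledge, it is $\Theta(n\log R)$ for $4\log\log R\le n\le R^{1/2-\varepsilon}$.

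Several questions remain. We do not claim that the additive logarithm is optimal; when $s_{\min}$ is known, Theorem~\ref{thm:box} transfers any better deterministic local guarantee for weighted flow time. The randomized bound in Theorem~\ref{thm:golden} is a factor $(\log\log R)^2$ below the upper bound, and we have not determined the ratio for every pair $(n,R)$. It would also be interesting to allow job-dependent bases, non-integer times, or several machines.

\end{document}
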